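# Barycentric Regression for Smooth Optimal Transport Maps: A Sharp Threshold and a Minimax Optimal Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Barycentric regression (BROT) estimates an optimal transport (OT) map by matching two samples exactly and fitting a deep neural network (DNN) to the matched pairs. Kim, Kong and Kim showed that it attains the rate $n^{-2/d}$ for Lipschitz maps, and asked for a comparable DNN estimator that is minimax optimal for $\alpha$-Hölder maps. We answer this on the flat torus for all $d\ge3$ and $\alpha>1$, up to logarithmic factors. First, we prove an oracle inequality for BROT: a smooth class of metric entropy $H$ has estimation error $H^{1-2/d}/n+n^{-2(\alpha\wedge2)/d}$. Hence BROT itself is minimax optimal whenever $\alpha\le 2+4/(d-4)_+$. Second, we show that the floor $n^{-4/d}$ is real, so this threshold is sharp. Third, we remove the floor by subtracting the residuals of a synthetic matching from the targets. After $\lceil d/2\rceil-1$ rounds of matching and least squares, the resulting DNN estimator is minimax optimal for every $\alpha>1$.

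## 1 Introduction

An $\alpha$-Hölder OT map in dimension $d\ge3$ can be estimated from $n$ unpaired observations with squared error $n^{-2\alpha/(2\alpha-2+d)}$, up to logarithms, and no faster [2]. A much simpler procedure than those known to attain this rate is to solve one assignment problem and regress each matched target on its source point. Each target is wrong by about $n^{-1/d}$, and all errors depend on the whole sample. Whether regression can average these errors out is therefore unclear.

**Related work.** The minimax rate is attained by semi-dual estimators over wavelets [2] and general function classes [4], which need a convex conjugate of every candidate potential. On the torus it is also attained by transporting one density estimate onto another, provided both densities are $(\alpha-1)$-Hölder [3]. Kernel sum-of-squares estimators approach it at high smoothness [6]. Regression on barycentric targets appears in [7] for regularized plans. For the unregularized empirical plan, the bounds of [5, 3] and the DNN bound of Kim, Kong and Kim [1] stop at $n^{-2/d}$. They use the size of the target errors and no cancellation among them. The expected empirical plan is studied in [8], with rates for discrete targets.

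Our proofs build on several earlier ideas.

- Xu [9] showed that the mean matching cost equals a mean semi-discrete cost with Dirichlet masses. Mordant [10] parametrized random assignments by shortest-path duals and directed trees. We use Mordant's change of variables to obtain an exponentially tilted form of Xu's identity.
- The use of Brascamp–Lieb type inequalities for stability of potentials is from [11].
- Uniform displacement bounds for constant densities are proved in [12, 13].
- Our correction is a form of iterated bootstrap bias correction [14] and resembles the debiasing of entropic maps [15].

**Goal and approach.** We determine how much smoothness exact matching and least squares can exploit. To do so, we bound separately the mean and the fluctuation of the correlation between the target errors and a candidate map. The contributions are as follows.

⋄ **An oracle inequality (Theorem 4.1).** It holds for a single exact matching and for nonlinear classes. It gives minimax optimality of BROT up to smoothness $\alpha_*=2+4/(d-4)_+$, where $\alpha_*=\infty$ for $d\le4$.

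⋄ **A matching floor (Theorem 4.3).** For $d\ge5$, no smooth class of moderate entropy lets BROT beat $n^{-4/d}$, even for smooth maps close to the identity.

⋄ **An estimator for all smoothness levels (Theorem 4.4).** Corrected BROT is minimax optimal for all $\alpha>1$. It uses no density estimate, convex conjugate or min-max objective, and never needs the source density to be smoother than Lipschitz.

Section 2 fixes the setting, Section 3 defines the estimators, Section 4 states the results, and Section 5 discusses their limits. All proofs are in Appendix A.

## 2 Preliminaries

**Optimal transport map.** As in the smooth two-sample theory of [3], we work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with $d\ge3$. A *map* is a function $T:\mathbb R^d\to\mathbb R^d$ such that $T-\mathrm{id}$ is periodic. If $P$ has a density, the OT map from $P$ to $Q$ for the squared distance is the unique $T_0=\nabla\phi_0$ with $T_{0\#}P=Q$, $\phi_0$ convex and $\phi_0-|x|^2/2$ periodic [17]. We write $\mathcal C^\beta$ for the Hölder space. For integer $\beta$ this means that the derivatives of order $\beta-1$ are Lipschitz.

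**Optimal transport plan.** Let $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$ be independent. The empirical OT plan is given by the almost surely unique permutation $\sigma$ minimizing $\sum_i\operatorname{dist}(X_i,Y_{\sigma(i)})^2$. The *barycentric target* $\widetilde Y_i\in\mathbb R^d$ is the representative of $Y_{\sigma(i)}$ closest to $X_i$. If the samples have different sizes, we discard the surplus.

## 3 Barycentric Regression and Its Correction

### 3.1 Motivation and Idea

Heuristically, matching pulls targets toward regions of high density by about the squared interpoint distance, $n^{-2/d}$. Regression cannot remove this bias. However, the bias changes little when the map changes little. It can therefore be measured on a synthetic problem whose OT map is the current estimate, and then subtracted.

### 3.2 Estimation Method

Given a class $\Phi$ of maps, BROT [1] returns
$$\widehat T\in\arg\min_{T\in\Phi}\frac1n\sum_{i=1}^n|\widetilde Y_i-T(X_i)|^2 .$$
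Throughout, any measurable minimizer up to an additive error $1/n$ will do.

**Algorithm 1 (corrected BROT).** Let $\widehat T^{(1)}=\widehat T$. For $k=2,\dots,k_*$, where $k_*=\lceil d/2\rceil-1$:

1. Take fresh samples $X,X'$ from $P$ and $Y$ from $Q$, each of size $n$. Set $Y'_j=\widehat T^{(k-1)}(X_j')$.
2. Match $X$ to $Y$ and $X$ to $Y'$, obtaining targets $\widetilde Y_i$ and $\widetilde Y_i'$.
3. Let $\widehat T^{(k)}$ be the least-squares fit over $\Phi$ to the targets $\widetilde Y_i-\big(\widetilde Y_i'-\widehat T^{(k-1)}(X_i)\big)$.

The algorithm uses at most $dn$ points from each distribution, so sample splitting affects only constants.

## 4 Theoretical Study: Minimax Optimality

Fix $\alpha>1$ and put $s=\alpha\wedge2$.

**Assumption 4.1.** $P$ has a density $p\ge1/M$ with $\|p\|_{\mathcal C^{s-1}}\le M$.

**Assumption 4.2.** $Q=T_{0\#}P$ with $T_0\in\mathcal T_\alpha(M)$. Here $\mathcal T_\alpha(M)$ is the set of maps $\nabla\phi$ such that $\phi-|x|^2/2$ is periodic, $\nabla^2\phi\succeq I/M$ and $\|\nabla\phi-\mathrm{id}\|_{\mathcal C^\alpha}\le M$.

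The lower bound $n^{-2\alpha/(2\alpha-2+d)}$ of [2] holds in this model for large $M$, since its proof uses a uniform $P$ and compactly supported perturbations of the identity.

Call $\Phi$ *$(\beta,H)$-admissible* if $\|T-\mathrm{id}\|_{\mathcal C^\beta}\le M'$ for all $T\in\Phi$, and $\Phi$ contains a $1/n$-net in the uniform norm with at most $e^H$ elements, where $1\le H\le n$. The norm bound plays the role of the Lipschitz constraint in [1]. Constants depend only on $d,\alpha,M,M'$, and $n$ is assumed large in terms of these.

**Theorem 4.1 (oracle inequality).** *Under Assumptions 4.1 and 4.2, for every $(s,H)$-admissible $\Phi$,*
$$\mathbb E\|\widehat T-T_0\|_{L^2(P)}^2\lesssim\inf_{T\in\Phi}\|T-T_0\|_{L^2(P)}^2+\Big(\frac{H^{1-2/d}}n+n^{-2s/d}\Big)(\log n)^{12}.$$

The complexity term is smaller than the $H/n$ of ordinary regression. This gain is exactly what the OT minimax rate requires.

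Let $N=\lceil n^{d/(2\alpha-2+d)}\rceil$, and take $C_0$ and $M'$ large in terms of $d,\alpha,M$. Consider networks with ReQU activation $t\mapsto t_+^2$, depth at most $C_0$, at most $C_0N$ units and nonzero parameters, and parameters bounded by $N^{C_0}$. Let $\Phi^{\rm DNN}$ consist of the maps $T$ with $\|T-\mathrm{id}\|_{\mathcal C^s}\le M'$ for which such a network computes $T-\mathrm{id}$ on $[0,1]^d$.

**Corollary 4.2.** *Under Assumptions 4.1 and 4.2, BROT over $\Phi^{\rm DNN}$ satisfies*
$$\mathbb E\|\widehat T-T_0\|_{L^2(P)}^2\lesssim\big(n^{-2\alpha/(2\alpha-2+d)}+n^{-4/d}\big)(\log n)^{13}.$$
*In particular, it is minimax optimal up to logarithms if $\alpha\le\alpha_*$.*

For example, $\alpha_*=6,4,3$ for $d=5,6,8$.

**Theorem 4.3 (the floor).** *Let $d\ge5$, $\alpha\ge2$ and $M\ge M_0(d,\alpha)$. For every $(2,H)$-admissible $\Phi$ with $H^{1-2/d}/n\le n^{-4/d}$, some $(P,T_0)$ satisfying Assumptions 4.1 and 4.2 has*
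$$\mathbb E\|\widehat T-T_0\|_{L^2(P)}^2\ge n^{-4/d}(\log n)^{-C}.$$

For $\alpha>\alpha_*$ this covers $\Phi^{\rm DNN}$. Thus BROT over $\Phi^{\rm DNN}$ is minimax optimal up to logarithms if and only if $\alpha\le\alpha_*$.

**Theorem 4.4 (all smoothness levels).** *Under Assumptions 4.1 and 4.2, for every $d\ge3$ and $\alpha>1$, Algorithm 1 with $\Phi=\Phi^{\rm DNN}\cap\mathcal T_\alpha(M')$ satisfies*
$$\mathbb E\|\widehat T^{(k_*)}-T_0\|_{L^2(P)}^2\lesssim n^{-2\alpha/(2\alpha-2+d)}(\log n)^{C}.$$

## 5 Conclusion and Discussion

One exact matching suffices for optimal estimation up to smoothness $\alpha_*$, and fewer than $d$ matchings suffice at any smoothness.

The results have several limits. We assume periodicity and a Hölder density, whereas [1] treats the cube and bounded densities; a boundary may create additional bias. As in [1], the guarantees concern global minimizers over constrained networks. The network size depends on $\alpha$. Theorem 4.3 says nothing about classes of larger entropy. We have not optimized the logarithms and report no experiments.

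## Appendix A. Theoretical Studies

### A.1 Notation and Definitions

Put $L=\log n$, and take $\delta\asymp n^{-1/d}L^3$ with $1/\delta$ an integer. Let $S=T_0^{-1}$, let $q$ be the density of $Q$, and set $\mathsf A=q\,(\nabla^2\phi_0\circ S)$. The pair $(Q,S)$ satisfies our assumptions with $s$ in place of $\alpha$ and a larger $M$. Sections A.2 and A.3 use only this much regularity of $T_0$, so there the two samples can be exchanged.

**Grid norms.** Let $\|g\|_\delta^2=\delta^d\sum_B\sup_B|g|^2$, where $B$ runs over the cubes of the $\delta$-grid of $\mathbb T^d$. Then $\|g\|_2\le\|g\|_\delta$ and $\|g\|_\infty\le\sqrt n\|g\|_\delta$. Translations, bi-Lipschitz changes of variable and bounded enlargements of the cubes change this norm by bounded factors. For a vector field put
$$[\xi]=\big\||\xi|+\delta|\nabla\xi|\big\|_\delta .$$
A *test function* is a continuously differentiable $f$ on $\mathbb T^d\times\mathbb T^d$ that vanishes unless $\operatorname{dist}(y,T_0x)\lesssim\delta$. Put
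$$[f]=\big\|\sup\nolimits_y(|f|/\delta+|\nabla f|)\big\|_\delta,\qquad\pi_n(f)=\frac1n\sum_if(X_i,Y_{\sigma(i)}),\qquad\bar\pi(f)=\mathbb E\pi_n(f).$$
Exchanging $x$ and $y$ changes $[f]$ by a bounded factor.

Fix a smooth $\chi:\mathbb R^d\to\mathbb R^d$ with $\chi(r)=r$ for $|r|\le16\delta$, $\chi(r)=0$ for $|r|\ge32\delta$, $|\chi(r)|\le|r|$ and $|\nabla\chi|\lesssim1$. Taking the shortest representative of $y-T_0x$, define
$$f_\xi(x,y)=\xi(x)\cdot\chi(y-T_0x),\qquad b(\xi)=\bar\pi(f_\xi).$$
Note that $[f_\xi]\lesssim[\xi]$.

**Semi-discrete transport.** Given distinct sites $y_1,\dots,y_n$, let $\mathcal Y\subset\mathbb R^d$ be the set of all their representatives. View weights $\psi\in\mathbb R^n$ as periodic functions on $\mathcal Y$, and set
$$\phi_\psi(x)=\max_{y\in\mathcal Y}\{x\cdot y-|y|^2/2-\psi(y)\},\qquad T_\psi=\nabla\phi_\psi,\qquad\pi_\psi(f)=\int f(x,T_\psi x)\,dP .$$
The cell of each $y\in\mathcal Y$ is a convex polytope. With $c_j=\operatorname{dist}(\cdot,y_j)^2/2$, its projection to the torus is
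$$V_j(\psi)=\{c_j+\psi_j\le c_k+\psi_k\text{ for all }k\}.$$
Put $m_j(\psi)=P(V_j(\psi))$ and $\nu_\psi=T_{\psi\#}P$. Let $\Psi$ be the set of weights, modulo constants, with all $m_j>0$.

On $\Psi$, integrals of continuous functions over cells are continuously differentiable in the weights and sites, with derivatives given by the normal velocities of the faces [18]. The map $m$ is a diffeomorphism from $\Psi$ onto the open simplex: it is bijective by duality, and its Jacobian is minus the Laplacian of a connected graph.

On the face between the cells of $y$ and $y'$, write $DG=G(x,y)-G(x,y')$. Define
$$\langle DG,DG'\rangle_\psi=\sum_{\text{faces mod }\mathbb Z^d}\int\frac{DG\,DG'}{|y-y'|}\,p\,d\mathcal H^{d-1}.$$
The measure $\Delta\phi_\psi$ has density $|y-y'|$ on each face and mass $d$ per period. If $\|T_\psi-T_0\|_\infty\lesssim\delta$, testing against a cutoff shows that it gives mass $O(\delta^d)$ to each $\delta$-cube. Hence $|DG|\le g(x)|y-y'|$ implies
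$$\|DG\|_\psi\lesssim\|g\|_\infty\ \text{ always},\qquad\|DG\|_\psi\lesssim\|g\|_\delta\ \text{ if }\|T_\psi-T_0\|_\infty\lesssim\delta.\tag{1}$$

### A.2 Technical Lemmas

**Lemma A.1 (tilted Dirichlet formula).** *Fix the sites, match them to $X_1,\dots,X_n$, and let $W$ be uniform on the simplex. There is a random $\psi^X\in\Psi$ such that $X_i\in V_{\sigma(i)}(\psi^X)$ for all $i$, $m(\psi^X)$ has the law of $W$, and the following holds for every continuous $f$.*

*Put $\mu_j(\psi)=\int_{V_j(\psi)}e^{f(x,y_j)}dP$ and $\rho=\sum_j\mu_j$. The map $\psi\mapsto\mu/\rho$ is injective on $\Psi$. If $W\mapsto\psi_W$ denotes its inverse, then for Borel $\mathcal G\subset\Psi$,*
$$\mathbb E\big[e^{n\pi_n(f)};\psi^X\in\mathcal G\big]=\mathbb E\big[\rho(\psi_W)^n;\ \psi_W\text{ exists and lies in }\mathcal G\big].\tag{2}$$
*Moreover, $\mathbb E\pi_n(f)=\mathbb E\pi_{\psi^X}(f)$.*

*Proof.* Suppose distinct $\psi,\psi'\in\Psi$ have the same image, and let $J=\arg\max(\psi'-\psi)$. Passing to $\psi'$ shrinks every cell indexed by $J$. The union of these cells is $\{g\le0\}$, where $g=\min_J(c_j+\psi_j)-\min_{J^c}(c_k+\psi_k)$. This continuous function takes both signs and increases by at least a positive constant, so the union loses positive volume. Thus $\rho(\psi')<\rho(\psi)$. By symmetry the reverse inequality also holds, which proves injectivity.

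Let $x_j$ be the point matched to $y_j$. The law of $(x_j)$ is $n!\,P^{\otimes n}$ restricted to the set where the identity matching is optimal. On this set, the edge lengths $c_k(x_j)-c_j(x_j)$ from $j$ to $k$ admit no negative cycle. Choose an independent uniform root $o$, and let $\psi_j^X$ be the distance from $j$ to $o$. The triangle inequality gives $x_j\in V_j(\psi^X)$.

Each $c_k-c_j$ is piecewise affine with nonzero slopes, so shortest paths are almost surely unique. They form a tree $j\mapsto\tau(j)$ directed toward $o$. Up to ties, a given pair $(\tau,\psi)$ with $\psi_o=0$ occurs exactly when $x_o\in V_o(\psi)$ and $x_j\in V_j(\psi)\cap V_{\tau(j)}(\psi)$ for $j\ne o$.

For each $j\neq o$, apply the coarea formula in $x_j$ to $c_{\tau(j)}-c_j$. The levels $\psi_j-\psi_{\tau(j)}$ are a unimodular transform of $\psi$, and the integral over the face is $\partial\mu_j/\partial\psi_{\tau(j)}$. Almost every $\psi\notin\Psi$ has an empty cell and contributes nothing. The left side of (2) is therefore
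$$(n-1)!\int_{\mathcal G}\sum_o\mu_o\sum_\tau\prod_{j\ne o}\frac{\partial\mu_j}{\partial\psi_{\tau(j)}}\,d\psi .$$
The matrix $-\partial\mu/\partial\psi$ has zero row sums. By the directed matrix-tree theorem, the sum over $\tau$ equals every cofactor in its row $o$. So, with $W=\mu/\rho$, the integrand is
$$|\det(\mu,\partial_2\mu,\dots,\partial_n\mu)|=\rho^n\,|\det(\partial_kW_j)_{j,k\ge2}| .$$
The uniform law on the simplex has density $(n-1)!$, and (2) follows.

Taking $f=0$ gives the law of $m(\psi^X)$. Finally, apply (2) to $\lambda f$ with $\mathcal G=\Psi$. By the implicit function theorem, for each $W$ the weight $\psi_W$ exists for small $\lambda$ and tends to $m^{-1}(W)$. Dominated convergence gives $\lambda\mathbb E\pi_n(f)\le\lambda\mathbb E\pi_{\psi^X}(f)+o(\lambda)$ for both signs of $\lambda$. ∎

**Lemma A.2 (response).** *Let the density evolve by $\partial_tp=-\operatorname{div}(pv)$, with $v$ and $\partial_tp$ continuous. Let the sites move with a periodic velocity field $w$, and keep the cell masses fixed. Let $G(x,y)=v(x)\cdot y+(x-y)\cdot w(y)-u(y)$, with $u$ any periodic function. Then, for every test function $f$,*
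$$\Big|\frac d{dt}\pi_\psi(f)-\pi_\psi(v\cdot\nabla_xf+w\cdot\nabla_yf)\Big|\le\|Df\|_\psi\|DG\|_\psi .$$

*Proof.* Let $G_0$ correspond to $u=\dot\psi$. The face between $y$ and $y'$ moves out of the cell of $y$ with speed $D(G_0-v\cdot y)/|y-y'|$. Integrating $-f\operatorname{div}(pv)$ by parts on each cell shows that the difference in the statement equals $\langle Df,DG_0\rangle_\psi$. The same computation for the constant masses gives $\langle Du,DG_0\rangle_\psi=0$ for all periodic $u$. Hence $\|DG_0\|_\psi\le\|DG\|_\psi$. ∎

**Lemma A.3 (localization).** *Let $\eta\le1/2$ be a power of $2$. Suppose a probability measure $\nu$ satisfies $|\nu(B)-Q(B)|\le\eta\,l^{d-1}$ for every dyadic cube $B$ of side $l\ge\eta$. Then the OT map $\nabla\phi$ from $P$ to $\nu$ satisfies $\|\nabla\phi-T_0\|_\infty\lesssim\eta\log^2(1/\eta)$.*

*Proof.* Put $u=\phi-\phi_0$ and $R=\|\nabla u\|_\infty$. Suppose that $R/(\eta\log^2(1/\eta))\to\infty$ along a sequence of instances. Then $\eta\to0$. Compactness and uniqueness of OT maps give $R\to0$, because subgradients converge locally uniformly when convex functions converge to a differentiable one.

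Choose a differentiability point $x_0$ with $|\nabla u(x_0)|\ge R/2$, and put $y_0=T_0x_0$. Along a subsequence, $\nabla^2\phi_0(x_0)\to A$ and
$$R^{-2}\big(\phi(x_0+Rz)-\phi(x_0)-Rz\cdot y_0\big)\to\phi_\infty(z),\qquad|\nabla\phi_\infty(z)-Az|\le1 .$$
Since $\eta/R\to0$, the map $\nabla\phi_\infty$ pushes Lebesgue measure to Lebesgue measure divided by $\det A$. Slopes shared by two points form a null set, so $|\partial\phi_\infty(E)|=|E|\det A$ for compact $E$. Entire convex Alexandrov solutions of $\det\nabla^2\phi_\infty=\det A$ are quadratic, by the Jörgens–Calabi–Pogorelov theorem [19]. Thus $\nabla u(x_0+R\,\cdot)/R$ converges locally uniformly to a constant vector $\theta$, with $|\theta|\ge1/2$.

We show that $\theta=0$. Fix $K\ge4$, let $\vartheta$ be a mollifier of radius $KR$ centered at $y_0$, and solve $\operatorname{div}(\mathsf A\nabla g)=\partial_k\vartheta$ on the torus. With $\varrho=KR+\operatorname{dist}(y,y_0)$ and $\gamma=(s-1)/2$,
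$$|\nabla g(y)|\lesssim\varrho^{-d},\qquad|\nabla g(y)-\nabla g(y')|\lesssim\varrho^{-d-\gamma}|y-y'|^\gamma\quad\text{for }|y-y'|\le\varrho/4.\tag{3}$$
These follow from interior Schauder estimates once $\|\nabla g\|_{L^2(B(y,\varrho/2))}\lesssim\varrho^{-d/2}$. For $\varrho\lesssim KR$, this is the energy estimate. Otherwise, for a field $F$ supported in that ball, solve $\operatorname{div}(\mathsf A\nabla g')=\operatorname{div}F$. The interior gradient estimate gives $|\int F\cdot\nabla g|=|\int\vartheta\,\partial_kg'|\lesssim\varrho^{-d/2}\|F\|_2$, as required.

Expand $g$ in dyadic martingale differences down to scale $\eta$. By the hypothesis and the $L^1$ Poincaré inequality, each level contributes $O(\eta\|\nabla g\|_1)=O(\eta\log(1/\eta))$ to $\int g\,d(\nu-Q)$. So does the remainder, by (3). On the other hand, Taylor's formula and (3) give
$$\int g\,d(\nu-Q)=\int\nabla g(T_0)\cdot\nabla u\,dP+O(RK^{-\gamma})=\int\vartheta\,\partial_k(u\circ S)+O(RK^{-\gamma}).$$
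Dividing by $R$ and passing to the limit yields $|A^{-1}\theta|\lesssim K^{-\gamma}$ for every $K$, a contradiction. ∎

Fix a second grid, of mesh $\ell\in[\delta,1]$ with $1/\ell$ an integer, and put $\kappa^2=C\ell^{2-d}L/n$. Call $\psi\in\Psi$ *regular* if $\|T_\psi-T_0\|_\infty\le\delta$ and, for all numbers $U_B$ indexed by the $\ell$-cubes,
$$\Big|\sum_BU_B(\nu_\psi-Q)(B)\Big|\le\kappa\Big(\ell^{d-2}\sum_{B\sim B'}(U_B-U_{B'})^2\Big)^{1/2}.\tag{4}$$
Here $B\sim B'$ denotes adjacent cubes.

**Lemma A.4.** *For sites drawn from $Q$, the weight $\psi^X$ is regular with probability at least $1-n^{-10}$. In that case $|\widetilde Y_i-T_0X_i|\le\delta$ for all $i$. The bound $\|T_{\psi^X}-T_0\|_\infty\le\delta$ has the same probability if the law of the sites differs from $T_{0\#}P$ by the divergence of a continuous field of size $O(\delta^s)$.*

*Proof.* By Lemma A.1, the masses are normalized independent exponential variables, independent of the sites. For $|g|\le1$, Bernstein's inequality gives
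$$\Big|\int g\,d(\nu_{\psi^X}-Q)\Big|\lesssim\|g\|_{L^2(Q)}\sqrt{L/n}+L/n$$
with probability at least $1-n^{-12}$. Applied to dyadic cubes, this verifies the hypothesis of Lemma A.3 with $\eta\asymp(L/n)^{1/d}$. A divergence of size $O(\delta^s)=o(\eta)$ changes the mass of a cube of side $l$ by $o(\eta l^{d-1})$, which is harmless.

Applied to the Fourier characters of the $\ell$-grid, the same bound gives (4), since $\sum_{0<|k|\lesssim1/\ell}|k|^{-2}\lesssim\ell^{2-d}$. Finally, $\widetilde Y_i\in\partial\phi_{\psi^X}(X_i)$. ∎

Write $\operatorname{Hel}(m,m')=|\sqrt m-\sqrt{m'}|$ for the Hellinger distance.

**Lemma A.5 (stability).** *For regular $\psi,\psi'$ on the same sites, with masses $m,m'$, and any test function $f$,*
$$|\pi_\psi(f)-\pi_{\psi'}(f)|\lesssim[f]\big(\kappa+\ell\operatorname{Hel}(m,m')\big).$$

*Proof.* Put $u=\psi'-\psi$ and $\psi_t=\psi+tu$. The inequalities defining a cell are linear in $(x,\psi)$. So each $\psi_t$-cell contains the corresponding Minkowski combination of the two endpoint cells. Hence $\psi_t\in\Psi$, and $m_j(\psi_t)\gtrsim m_j+m_j'$ for $t\in[1/4,3/4]$.

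The function $\phi_\psi^*-\phi_0^*$ is $O(\delta)$-Lipschitz and equals $\psi+|y|^2/2-\phi_0^*$ on $\mathcal Y$. The same holds for $\psi'$. Thus $\omega_t=\psi_t+|y|^2/2-\phi_0^*$ is $O(\delta)$-Lipschitz on $\mathcal Y$. The point $T_{\psi_t}x$ minimizes
$$\big(\phi_0(x)+\phi_0^*(y)-x\cdot y\big)+\omega_t(y),$$
and the bracket is comparable to $|y-T_0x|^2$. Comparison with $y=T_\psi x$ gives $\|T_{\psi_t}-T_0\|_\infty\lesssim\delta$.

We have $\frac d{dt}\pi_{\psi_t}(f)=-\langle Df,Du\rangle_{\psi_t}$, and likewise with $u$ in place of $f$. By (1),
$$|\pi_\psi(f)-\pi_{\psi'}(f)|\lesssim[f]\sqrt{\mathcal E},\qquad\mathcal E:=\int_0^1\|Du\|^2_{\psi_t}dt=\sum_ju_j(m_j-m_j').$$
Choose $t\in[1/4,3/4]$ with $\|Du\|_{\psi_t}^2\le2\mathcal E$, and set $U=u\circ T_{\psi_t}$.

For an $\ell$-cube $B$, let $O_B\subset\mathbb R^d$ be the ball of radius $C\ell$ around the image under $S$ of its center. For large $C$, it contains the cells of all sites in $B$, and neighboring balls overlap in volume $\gtrsim\ell^d$. Take an affine $a_B$ with $|\phi_{\psi_t}-a_B|\lesssim\ell^2$ on $O_B$. Since $\phi_{\psi_\tau}(x)$ is jointly convex in $(\tau,x)$, Prékopa's theorem shows that
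$$\tau\mapsto\log\int_{O_B}e^{-(\phi_{\psi_\tau}-a_B)/\ell^2}dx$$
is concave. Its second derivative at $t$ gives, for a weighted mean $U_B$ of $U$,
$$\int_{O_B}(U-U_B)^2\lesssim\ell^2\sum_{\text{faces }F}\int_{F\cap O_B}\frac{(Du)^2}{|y-y'|}\,d\mathcal H^{d-1}.$$
The balls have bounded overlap, so summing over $B$ yields
$$\sum_B\sum_{y_j\in B}(u_j-U_B)^2(m_j+m_j')+\ell^d\sum_{B\sim B'}(U_B-U_{B'})^2\lesssim\ell^2\mathcal E .$$
Split $u_j=(u_j-U_B)+U_B$ in the formula for $\mathcal E$. Cauchy–Schwarz and (4) give $\mathcal E\lesssim\sqrt{\mathcal E}\,(\ell\operatorname{Hel}(m,m')+\kappa)$. ∎

Let $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ be the empirical norm and inner product at $X_1,\dots,X_n$.

**Lemma A.6 (comparison of norms).** *Let $\beta>1$ and $\|\xi\|_{\mathcal C^\beta}\lesssim1$.*

1. *$[\xi]\lesssim\|\xi\|_2+\delta^\beta$. With probability at least $1-n^{-10}$, all such $\xi$ satisfy $\|\xi\|_n\lesssim[\xi]\lesssim\|\xi\|_n+\delta^\beta$.*
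2. *$\|\nabla\xi\|_\delta\lesssim(\|\xi\|_2+h^\beta)/h$ for $\delta\le h\le1$.*
3. *If $\beta=2$, then $[\xi]\lesssim J^{1+d/2}\|\xi\|_2+\delta^2/J$ for every integer $J\ge1$.*

*Proof.* On a cube $B$ of side $h$, Taylor's formula and equivalence of norms on polynomials give
$$\sup_B(|\xi|+h|\nabla\xi|)\lesssim h^{-d/2}\|\xi\|_{L^2(B)}+h^\beta .$$
Use this at scales $\delta$, $h$ and $\delta/J$. For the empirical norm, fix a large constant $J_0$. With the stated probability, every grid cube of side $\delta/J_0$ contains $\asymp n\delta^d$ points. On a $\delta$-cube, a polynomial of degree less than $\beta$ has at least half its maximal modulus throughout one such subcube. So the same comparison applies. ∎

### A.3 Fluctuation and Bias of the Targets

**Proposition A.7 (fluctuation).** *Let $\mathcal F$ consist of at most $e^H$ test functions with $\|f\|_\infty\lesssim\delta^2$, where $1\le H\le n$. For $0<a\le\max\{1,H^{-2/d}\delta^{-2}\}$,*
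$$\mathbb E\max_{f\in\mathcal F}\big(|\pi_n(f)-\bar\pi(f)|-a[f]^2\big)_+\lesssim\frac{H^{1-2/d}L^6}{an}.$$

*Proof.* Take $1/\ell=\min\{\lceil H^{1/d}\rceil,1/\delta\}$. Then $a\le4\ell^2/\delta^2$ and $\ell^2H/n+\kappa^2\lesssim H^{1-2/d}L^6/n$.

Condition on $Y$, and let $\varepsilon_Y$ be the conditional probability that $\psi^X$ is not regular. If regular weights exist, define on the simplex
$$F(m)=\inf_{\psi'\text{ regular}}\big\{\pi_{\psi'}(f)+C[f]\,\ell\operatorname{Hel}(m,m(\psi'))\big\}.$$
By Lemma A.5, every regular $\psi$ satisfies
$$F(m(\psi))\le\pi_\psi(f)\le F(m(\psi))+C[f]\kappa .$$
Since $|F|+\|f\|_\infty\lesssim\sqrt n[f]$, Lemma A.1 gives $\mathbb E_WF(W)\le\mathbb E[\pi_n(f)|Y]+C\sqrt n[f]\varepsilon_Y$.

The vector $W$ has the law of $(|z_j|^2)_j$ for $z$ uniform on the unit sphere of $\mathbb C^n$, and $F$ is $C\ell[f]$-Lipschitz in $z$. By concentration on the sphere, $F(W)$ is sub-Gaussian with variance factor $C\ell^2[f]^2/n$.

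Apply (2) to $\lambda f$ with $0<\lambda\lesssim\delta^{-2}$. As $\lambda\|f\|_\infty\lesssim1$ and $\pi_\psi(f^2)\lesssim\delta^2[f]^2$,
$$\log\rho(\psi)\le\lambda\pi_\psi(f)+C\lambda^2\delta^2[f]^2,\qquad\operatorname{Hel}(m(\psi_W),W)\lesssim\lambda\delta[f].$$
The second bound holds because the two vectors are the cell masses of $P$ and of $e^{\lambda f(x,T_{\psi_W}x)}P/\rho$. Put $\kappa_Y=\kappa+\sqrt n\,\varepsilon_Y$. Combining these estimates and using $\delta\le\ell$,
$$\mathbb E\big[e^{\lambda n(\pi_n(f)-\mathbb E[\pi_n(f)|Y])};\psi^X\text{ regular}\,\big|\,Y\big]\le\exp\big(C\lambda n\kappa_Y[f]+C\lambda^2n\ell^2[f]^2\big).$$
For $\lambda=ca/\ell^2$ with $c$ small, the exponent on the right is at most $\lambda n(a[f]^2/2+C\kappa_Y^2/a)$. Sum over $\pm f$ for $f\in\mathcal F$, and use Jensen's inequality and $\mathbb E\varepsilon_Y\le n^{-10}$. This gives
$$\mathbb E\max_f\big(|\pi_n(f)-\mathbb E[\pi_n(f)|Y]|-\tfrac a2[f]^2\big)_+\lesssim\frac{\ell^2H/n+\kappa^2}a .$$
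The same bound holds with $X$ in place of $Y$. By independence,
$$\mathbb E[\pi_n(f)|Y]-\bar\pi(f)=\mathbb E\big[\pi_n(f)-\mathbb E[\pi_n(f)|X]\,\big|\,Y\big].$$
Jensen's inequality bounds the contribution of this difference in the same way. ∎

In the next two proofs, we use Lemma A.1 to write $\bar\pi$ as an average of semi-discrete plans with masses $W$. We then differentiate under the expectation using Lemma A.2; the first bound in (1) justifies this. On the exceptional event of Lemma A.4, each integrand is at most $O(n^2)$ times the bound claimed for its mean, so that event is negligible.

**Proposition A.8 (bias).** *Every continuously differentiable periodic field $\xi$ satisfies $|b(\xi)|\lesssim\delta^s[\xi]$.*

*Proof. Step 1: smoothing.* Let $p'$ and $T'$ be the convolutions of $p$ and $T_0$ with an even mollifier of radius $\delta$, and put $Q'=T'_\#P'$. Then $\|T'-T_0\|_\infty\lesssim\delta^s$. Also $p-p'=\operatorname{div}j$ with $\|j\|_\infty\lesssim\delta^s$, where $j(x)$ is the mollifier average over $z$ of
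$$\delta z\int_0^1\big(p(x-t\delta z)-p(x)\big)dt .$$
Push $j$ forward by $T_0$ and add the flux of $P'$ along the linear interpolation between $T'$ and $T_0$. This writes $q-q'$ as the divergence of a continuous field of size $O(\delta^s)$.

Move $p$ linearly to $p'$, with $v=j/p_t$ and $w=0$. Lemmas A.2 and A.4 and (1) show that $\bar\pi(f_\xi)$ changes by $O(\delta^s[\xi])$. Then exchange the samples and move $q$ to $q'$ in the same way. Replacing $T_0$ by $T'$ in $f_\xi$ costs the same amount. We may therefore assume that $p,q,T_0$ are smooth and
$$|\nabla p|+|\nabla q|+|\nabla^2T_0|\lesssim\Lambda:=\delta^{s-2}.$$

*Step 2: approximate translation invariance.* Let $x\sim P$ be independent of the sites and of $\psi=\psi^X$. Put $Z=T_0x$ and $R=T_\psi x-T_0x$. Both $Z$ and $Z+R$ have law $Q$ on the torus. For $F(z,r)$ periodic in $z$ and supported in $|r|\lesssim\delta$, define $[F]$ as for test functions. We claim that
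$$|\mathbb E\,\partial_{z_k}F(Z,R)|\lesssim\delta^{s-1}[F].\tag{5}$$

Let $w=\mathbf e_k/q$, where $\mathbf e_k$ is a coordinate vector, and let $v=(\nabla S\,w)\circ T_0$. The flow of $w$ preserves $Q$, so moving the sites along it leaves $\bar\pi$ unchanged. The flow of $v$ is conjugate to that of $w$, so $\operatorname{div}(pv)=0$. In Lemma A.2 choose $G=v(x)\cdot y+(x-Sy)\cdot w(y)$. As $\nabla S$ is symmetric,
$$\nabla_yG=v(x)-v(Sy)+\nabla w(y)^\top(x-Sy)=O(\Lambda|x-Sy|).$$
Hence $|\bar\pi(v\cdot\nabla_xf+w\cdot\nabla_yf)|\lesssim\Lambda\delta[f]$. For $f(x,y)=q(T_0x)F(T_0x,y-T_0x)$, we have $[f]\lesssim[F]$ and
$$v\cdot\nabla_xf+w\cdot\nabla_yf=\partial_{z_k}F+O(\Lambda|F|+\Lambda\delta|\nabla F|).$$
This proves (5).

*Step 3: an energy estimate.* Normalize $\phi_\psi-\phi_0$ to have mean zero, and put $\bar u=\mathbb E(\phi_\psi-\phi_0)\circ S$. Then $\|\nabla\bar u\|_\infty\lesssim\delta$ and, for every field $\zeta$,
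$$\mathbb E\,\zeta(Z)\cdot R=\int\zeta\cdot\mathsf A\nabla\bar u .$$
Taking $F=(\mathsf A^{-1}\zeta)(z)\cdot\chi(r)$ in (5) gives $|\int\partial_k\zeta\cdot\nabla\bar u|\lesssim\delta^{s-1}[\zeta]$.

Let $g$ be the convolution of $\bar u$, at scale $\delta$, with a band-limited Schwartz kernel of integral one. Writing increments of $\zeta$ as integrals of its derivatives, we obtain
$$\Big|\int\zeta\cdot(\nabla\bar u-\nabla g)\Big|\lesssim\delta^s[\zeta].\tag{6}$$
Next, Taylor's formula reads
$$g(z+r)-g(z)-\nabla g(z)\cdot r=\sum_k\partial_{z_k}F_k,\qquad F_k=r_k\int_0^1(1-t)\,\nabla g(z+tr)\cdot r\,dt .$$
After a cutoff at $|r|\asymp\delta$, we have $[F_k]\lesssim\delta[\nabla g]$. Since $\mathbb Eg(Z+R)=\mathbb Eg(Z)$, (5) gives $|\int\nabla g\cdot\mathsf A\nabla\bar u|\lesssim\delta^s[\nabla g]$.

Combining this with (6) for $\zeta=\mathsf A\nabla g$ yields $\|\nabla g\|_2^2\lesssim\delta^s[\nabla g]$. The frequencies of $g$ are $O(1/\delta)$, so the Plancherel–Pólya inequality gives $[\nabla g]\lesssim\|\nabla g\|_2$. Thus $\|\nabla g\|_2\lesssim\delta^s$. Now apply (6) with $\zeta=\mathsf A\,(\xi\circ S)$. ∎

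**Proposition A.9 (dependence of the bias on the map).** *Let $T_1\in\mathcal T_\alpha(M')$ and $e=T_1-T_0$. Let $b_1$ be the functional $b$ for the pair $(P,T_1)$. Then $|b_1(\xi)-b(\xi)|\lesssim\delta\|\nabla e\|_\delta[\xi]$.*

*Proof.* Write $T_1=\nabla\phi_1$. The maps $T_t=T_0+te$ satisfy Assumption 4.2 uniformly; let $S_t=T_t^{-1}$. Realize the sites as $T_t(X_j')$ with $X_j'\sim P$. Then $v=0$ and $w=e\circ S_t$.

Let $g(x)$ be the supremum of $|\nabla e|$ on $B(x,C\delta)$. For $f_t=\xi(x)\cdot\chi(y-T_tx)$,
$$|\partial_tf_t+w\cdot\nabla_yf_t|\lesssim\delta g(x)|\xi(x)| .$$
In Lemma A.2 take $G=(x-S_ty)\cdot w(y)+(\phi_1-\phi_0)(S_ty)$. Then $\nabla_yG=\nabla w(y)^\top(x-S_ty)$, which is $O(\delta g(x))$ when $|y-T_tx|\le\delta$. By (1), the derivative of the bias in $t$ is $O(\delta\|\nabla e\|_\delta[\xi])$. Integrate over $t\in[0,1]$. ∎

### A.4 Proofs of the Main Results

All losses below are bounded, so we may work on the events of Lemmas A.4 and A.6.

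**Proof of Theorem 4.1.** For $T\in\Phi$, put $\xi=T-T_0$ and $\bar\xi=\chi\circ\xi$. Let $r_i=\widetilde Y_i-T_0X_i$. The estimator minimizes
$$\mathcal L(T)=\|\xi\|_n^2-2\langle\xi,r\rangle_n .$$
Whenever $|r_i|\le2\delta$, we have $2|(\xi-\bar\xi)\cdot r_i|\le|\xi|^2/2$. Hence
$$\big|\mathcal L(T)-\|\xi\|_n^2\big|\le\tfrac12\|\xi\|_n^2+2|\langle\bar\xi,r\rangle_n| .\tag{7}$$
Here $\langle\bar\xi,r\rangle_n=\pi_n(f_{\bar\xi})$, with $\|f_{\bar\xi}\|_\infty\lesssim\delta^2$ and $[f_{\bar\xi}]\lesssim[\xi]$. By Propositions A.7 and A.8, all $T$ in the net satisfy
$$|\langle\bar\xi,r\rangle_n|\lesssim a[\xi]^2+\delta^s[\xi]+\Xi,\qquad\mathbb E\Xi\lesssim H^{1-2/d}L^6/(an),\tag{8}$$
for a single random variable $\Xi\ge0$.

Take $a$ to be a small constant, and apply Young's inequality and Lemma A.6(1). Passing from the net to $\Phi$ changes $\mathcal L$ and $\|\xi\|_2^2$ by $O(1/n)$. With $\Xi'=\Xi+\delta^{2s}+1/n$, we obtain
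$$c\|\xi\|_2^2-C\Xi'\le\mathcal L(T)\le C\|\xi\|_2^2+C\Xi'\qquad\text{for all }T\in\Phi .$$
Use the left inequality for $\widehat T$ and the right one for an arbitrary competitor, and take expectations. ∎

**Proof of Corollary 4.2.** Put $h=N^{-1/d}$. Take a periodic tensor-product spline quasi-interpolant of $\phi_0-|x|^2/2$, of degree $\lceil\alpha\rceil+2$ and mesh $\asymp h$. Let $T^*-\mathrm{id}$ be its gradient. The standard spline estimates [21] give
$$\|T^*-T_0\|_\infty\lesssim h^\alpha,\qquad\|\nabla T^*-\nabla T_0\|_\infty\lesssim h^{\alpha-1},\qquad\|T^*-\mathrm{id}\|_{\mathcal C^\alpha}\le C(d,\alpha)M .$$
Each coordinate of $T^*-\mathrm{id}$ is a sum of $O(N)$ products of univariate B-splines and their derivatives. Each factor is a combination of boundedly many functions $t\mapsto(t-t_i)_+^k$ with $k\ge2$. ReQU networks compute these functions and their products exactly, as in [16]. Thus $T^*\in\Phi^{\rm DNN}\cap\mathcal T_\alpha(M')$.

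There are $N^{O(N)}$ sparsity patterns, and the output is $N^{O(1)}$-Lipschitz in the parameters. So both $\Phi^{\rm DNN}$ and $\Phi^{\rm DNN}\cap\mathcal T_\alpha(M')$ are admissible with $H\lesssim NL=o(n)$. Finally,
$$h^{2\alpha}\asymp N^{1-2/d}/n\asymp n^{-2\alpha/(2\alpha-2+d)}\ge n^{-2\alpha/d}.$$
Theorem 4.1 gives the bound. The inequality $4/d\ge2\alpha/(2\alpha-2+d)$ is equivalent to $\alpha\le\alpha_*$. ∎

**Proof of Theorem 4.3.** Put $\varepsilon=n^{-1/d}$ and $g(x)=\sum_k\cos(2\pi x_k)$.

*A distribution with large bias.* Let $P_t$ be the image of the uniform law under the flow of $\nabla g$. Let $\Gamma(t)$ be the expected average squared distance in the optimal matching of two independent $n$-samples from $P_t$. The nearest-neighbor bound gives $\Gamma(0)\ge c_d\varepsilon^2$.

For $d\ge5$, Theorem 1 of [20] gives $\Gamma(t)\le C_d(\int|x|^4dP_t)^{1/2}\varepsilon^2$, where $P_t$ is viewed on $[-1/2,1/2]^d$. As $P_t$ concentrates at $0$, there is $t_0(d)$ with $\Gamma(t_0)\le c_d\varepsilon^2/2$.

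Move both samples along the flow. The function $\Gamma$ is Lipschitz, and symmetry between the samples gives
$$\Gamma'(t)=-4\,\mathbb E\,\nabla g(X_1)\cdot(\widetilde Y_1-X_1).$$
So for some $t\le t_0$, the pair $P=P_t$, $T_0=\mathrm{id}$ has $b(\nabla g)\ge c_0\varepsilon^2$. This $P$ satisfies Assumption 4.1 if $M\ge M_0$.

*The estimator follows the bias.* Let $J=\lceil L^{13}\rceil$ and $\omega=J^{-2-d/2}$. Put $T_1=\mathrm{id}+c_1\varepsilon^2\nabla g$, with $c_1$ a small constant. Suppose that the risk is at most $\omega^2\varepsilon^4$ at both $(P,\mathrm{id})$ and $(P,T_1)$.

The second bound provides $T'\in\Phi$ with $\|T'-T_1\|_2\lesssim\omega\varepsilon^2$. By Lemma A.6(3), $[T'-T_1]\lesssim\delta^2/J$. Under $(P,\mathrm{id})$, Proposition A.8 and $\delta^4/J=o(\varepsilon^4)$ give
$$\mathbb E\mathcal L(T')\le\big(Cc_1^2-2c_0c_1+o(1)\big)\varepsilon^4\le-c\varepsilon^4 .$$
Now let $\mathrm{id}+\xi$ be a net element within $1/n$ of $\widehat T$. The first risk bound and Lemma A.6(3) give $\mathbb E\big([\xi]^2\big)\lesssim\delta^4/J^2$. Since $H\le n^{(d-4)/(d-2)}$, we may take $a=J$ in (8). By (7),
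$$\mathbb E\mathcal L(\widehat T)\ge-C\big(\delta^4/J+\varepsilon^4L^6/J+1/n\big)=-o(\varepsilon^4).$$
This contradicts $\mathcal L(\widehat T)\le\mathcal L(T')+1/n$. ∎

**Proof of Theorem 4.4.** Let $h=N^{-1/d}$, so that $\delta\le h$ for large $n$. Put $E_k=\mathbb E\|\widehat T^{(k)}-T_0\|_2^2$. Theorem 4.1 and the proof of Corollary 4.2 give $E_1\lesssim h^{2\alpha}L^C+n^{-2s/d}L^C$.

For $k\ge2$, condition on the earlier rounds. Put $T_1=\widehat T^{(k-1)}$ and $e=T_1-T_0$. Since $T_1\in\mathcal T_\alpha(M')$, it is the OT map of the synthetic problem. The corrected target equals $T_0X_i+r_i-r_i'$, where $r_i'=\widetilde Y_i'-T_1X_i$. By Lemma A.4, $|r_i-r_i'|\le2\delta$, so (7) holds with $r-r'$ in place of $r$.

Apply Proposition A.7 to each of the two matchings; no independence between them is needed. Apply Proposition A.9 to the difference of their means. For a small constant $a$, (8) becomes
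$$|\langle\bar\xi,r-r'\rangle_n|\lesssim a[\xi]^2+\delta\|\nabla e\|_\delta[\xi]+\Xi,\qquad\mathbb E\Xi\lesssim h^{2\alpha}L^C .$$
Conclude as for Theorem 4.1, now using Lemma A.6(1) with $\beta=\alpha$ and the competitor $T^*$. Together with Lemma A.6(2), this gives
$$E_k\lesssim h^{2\alpha}L^C+\delta^{2\alpha}+\delta^2\,\mathbb E\|\nabla e\|_\delta^2\lesssim h^{2\alpha}L^C+(\delta/h)^2E_{k-1}.$$
If $\alpha\le2$, then already $E_1\lesssim h^{2\alpha}L^C$, and the bound persists. If $\alpha>2$, iteration leaves the additional term $\delta^4(\delta/h)^{2(k_*-1)}$, up to logarithms. Since $2k_*\ge d-2$,
$$\delta^4(\delta/h)^{2(k_*-1)}\le\delta^2(\delta/h)^{d-2}\asymp h^{2\alpha}L^{3d}.$$
Hence $E_{k_*}\lesssim h^{2\alpha}L^C$, which is the claim. ∎
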